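\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Online learning of the overlaps of mixed quantum states}
\author{Claude}
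\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlaps of $n$ pure states form a Gram matrix, which can be learned online by convex optimization.
We ask what happens when the states are mixed and overlap is measured by fidelity.
Suppose an adversary reveals, one pair at a time, that two states are orthogonal or that their fidelity is at least $\alpha$.
The learner maintains $n$ states of its own, which should be nearly orthogonal on pairs of the first kind and have fidelity above $\alpha'$ on pairs of the second kind.
We show that this task changes abruptly at $\alpha'=\Theta(\alpha^2)$.
For $\alpha'<\alpha^2$, pure hypotheses and $O(n)$ errors suffice.
For $8\alpha^2<\alpha'<\alpha$, the dimension that the hypotheses need is not bounded by any computable function of $n$.
The constant $8$ approaches $2$ for suitable $\alpha$.
We also determine the minimax regret of predicting fidelities, which is $\Theta(n\sqrt T)$ over long horizons, against $\Theta(\sqrt{nT})$ for pure or commuting states.
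No algorithm that outputs actual states has a computable sublinear regret bound.
The main tool is an encoding of nonlocal games in mutually unbiased projections, whose soundness is within a factor of two of what pure states achieve.
\end{abstract}

\section{Introduction}

Many uses of a collection of quantum states depend on how the states relate to one another more than on their individual descriptions.
For pure states, the Gram matrix of inner products records all such relations.
It has $n^2$ entries however large the underlying system is, and a semidefinite constraint describes exactly which matrices occur.
Moreover, a system of dimension $O(\ln n)$ reproduces it to any fixed accuracy \cite{JL84}.

Online learning offers a way to acquire such information in an adversarial environment.
It was brought to quantum states by \cite{ACH18}.
Bansal, George, Ghosh, Sikora and Zheng \cite{BGG24} extended it to many other objects with convex positive semidefinite representations.
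One of their objects is the collection of inner products of $n$ pure states, and it is the only one whose regret bound does not involve the dimension of a physical system.

States prepared in a laboratory are mixed, and their overlaps are usually measured by fidelity.
This raises a natural question: \emph{can the overlaps of $n$ mixed states be learned in the same dimension-free way?}
We show that they can if the learner may lose a square in the fidelity, and that a learner who must produce states can do essentially no better.

\subsection{Online learning and its application to overlaps}

In round $t\in[T]$, a learner announces a matrix $\omega_t$.
An adversary then selects a \emph{co-object} $E_t$ and a convex $1$-Lipschitz function $\ell_t:\mathbb R\to\mathbb R$, and the learner pays $\ell_t(\ip{E_t}{\omega_t})$.
Its regret against a class $\mathcal K$ is
\begin{equation}
\mathcal R_T=\sum_{t=1}^T\ell_t(\ip{E_t}{\omega_t})-\inf_{\varphi\in\mathcal K}\sum_{t=1}^T\ell_t(\ip{E_t}{\varphi}).
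\end{equation}
The \emph{minimax regret} is the best worst-case value that a learner can guarantee.
For compact convex $\mathcal K$, the standard method is regularized follow-the-leader (RFTL).

\begin{lemma}[{\cite[Lemma 5.3]{Haz16}}]\label{lem:rftl}
Let $\Psi$ be a convex function whose values on $\mathcal K$ lie in an interval of length $D^2$.
Let $\nabla_t$ be a subgradient of the $t$th loss at $\omega_t$, and let $\omega_t$ minimize $\eta\sum_{s<t}\ip{\nabla_s}{\varphi}+\Psi(\varphi)$ over $\varphi\in\mathcal K$.
Then $\mathcal R_T\le\sum_{t=1}^T\ip{\nabla_t}{\omega_t-\omega_{t+1}}+D^2/\eta$.
\end{lemma}

\subsubsection{Overlaps of quantum states and related work}

For Gram matrices and co-objects of operator norm at most one, \cite{BGG24} obtain regret $4n\sqrt{T\ln n}$.
Their learner is \emph{proper}: each hypothesis is the Gram matrix of some states.
Predicting individual entries of structured matrices was studied in \cite{HKS12,Chr14}, and we borrow the log-determinant regularizer from \cite{Chr14}.
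For predicting measurements on a single state, pure and mixed states are about equally hard \cite{MAGR25}.
For overlaps, one sign of a difference was found in \cite{FMRZ11}: the matrix of fidelities of mixed states need not be positive semidefinite.

Several works ask how far the dimension of a family of states can be reduced.
Reductions performed by a quantum channel are limited in \cite{HMS10}, and compression of positive semidefinite factorizations is studied in \cite{SH14}.
Regev and Vidick \cite{RV19} show that preserving trace distances within a factor $1+n^{-O(1)}$ can require exponential dimension, and they suggest nonlocal games as a source of stronger bounds.
The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNV20} has since led to undecidability with a constant gap for quantum colouring \cite{CM24} and for linear constraint games \cite{TV25}.
These results make some undecidability for fidelities plausible, but they do not locate the quality of approximation at which it begins.

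\subsubsection{Our setting}

We use the squared fidelity $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$.
Let $\Fid(n)$ be the set of tables $(F(\rho_i,\rho_j))_{i,j\in[n]}$, where $\rho_1,\dots,\rho_n$ act on a common space of any finite dimension.

Besides regret against $\Fid(n)$, we study a task with two labels.
Fix $0\le\beta<\alpha\le1$ and unknown states $\rho_1,\dots,\rho_n$.
A pair $\{i,j\}$ is \emph{close} if $F(\rho_i,\rho_j)\ge\alpha$ and \emph{far} if $F(\rho_i,\rho_j)\le\beta$.
The adversary presents only close or far pairs.
We consider two kinds of learner.
\begin{itemize}
\item A \emph{predictor} sees a pair, guesses its label, and is told whether it made a mistake.
\item A \emph{proper learner} with tolerances $\alpha',\beta'\in(0,1)$ first announces states $\sigma_1,\dots,\sigma_n$, and then sees a labelled pair.
The hypothesis \emph{fits} a close pair if $F(\sigma_i,\sigma_j)>\alpha'$, and a far pair if $F(\sigma_i,\sigma_j)<\beta'$.
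A round in which it does not fit is an \emph{error}.
\end{itemize}

\subsection{Main results}

Our main theorem locates the boundary of proper learning.
Its two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[Square threshold]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Let $\alpha'<\alpha^2$ and $\beta'>\beta$, and put $\Delta=\min\{\alpha-\sqrt{\alpha'},\sqrt{\beta'}-\sqrt\beta\}$.
There is a proper learner that uses pure states of dimension $n$ and makes at most $16n/\Delta^2$ errors.
\item[(ii)] Let $L\ge4$ be a power of two, let $2/L^2<\alpha'<\alpha<1/L$, and let $\beta=0$.
There is $\beta'>0$, depending only on $L,\alpha,\alpha'$, with the following property.
For every computable function $d$, there are $n$ and states $\rho_1,\dots,\rho_n$ such that no hypothesis of dimension at most $d(n)$ fits all close and far pairs.
A learner confined to that dimension can therefore be made to err in every round.
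\end{enumerate}
\end{theorem}

If $8\alpha^2<\alpha'<\alpha$, then part (ii) applies with $L$ the largest power of two below $1/\alpha$.
As $\alpha$ increases to $1/L$, the ratio between the thresholds in the two parts tends to $2$.
Note that the dimension needed in part (ii) is finite for each $n$, since there are finitely many labellings and every family fits its own.
Two difficulties arise in the proof.

\paragraph{Challenge \#1: Pure states can imitate a game.}
It is natural to encode a strategy for a nonlocal game by one state per answer, and to make contradictory answers orthogonal.
However, pure states can reproduce any such pattern in dimension $n$, at the price of squaring the fidelities.
A reduction that is tight must extract a strategy as soon as a hypothesis does slightly better than this imitation.

\paragraph{Solution \#1: Two mutually unbiased copies of a test.}
We use a long-code test with $L$ outcomes and mask its outcome by a key.
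Two copies of the test read the key in mutually unbiased bases, so all fidelities between the copies are about $1/L$.
A hypothesis with fidelities above $\alpha'$ then yields an operator of squared norm about $L\alpha'$ or more.
A second-moment calculation bounds this squared norm by about $2/L$ unless the game has a good strategy.

\paragraph{Challenge \#2: Orthogonality holds only up to a constant.}
The tolerance $\beta'$ does not shrink with $n$, and each state conflicts with many others.
Two large families of mutually almost orthogonal states may span the same space, so supports do not define useful measurements.

\paragraph{Solution \#2: Separate the averages.}
We average the square roots of the states in each family and separate only the two averages.
A positive semidefinite form then lets us apply two of the resulting measurements at once, with an error independent of $n$ and of the dimension.

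\subsubsection{Regret and mistake bounds for learning fidelities}

The statements below are proved in Section~\ref{sec:apps}.
The first two need only part (i) of Theorem~\ref{thm:main}, its regret analysis, and an elementary construction.

\paragraph{Example \#1: Predicting labels.}
The square also governs learners that never have to produce states.

\begin{theorem}\label{thm:mistakes}
If $\beta<\alpha^2$, there is a predictor with at most $64n/(\alpha-\sqrt\beta)^2$ mistakes.
If $\alpha=1/m$ for an integer $m\ge2$ and $\beta\ge\alpha^2$, every deterministic predictor can be forced to make $\binom n2$ mistakes.
\end{theorem}

\paragraph{Example \#2: Predicting values.}
Here the learner may announce any table.

\begin{theorem}\label{thm:regret}
Let $n\ge2$.
When each co-object reads one entry, the minimax regret is
\begin{itemize}
\item $\Theta(\min\{T,\sqrt{nT}\})$ for fidelity tables of pure states, and likewise of commuting states;
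\item $\Theta(\min\{T,n\sqrt T\})$ for $\Fid(n)$.
\end{itemize}
For Hermitian co-objects of operator norm at most one, the minimax regret for $\Fid(n)$ is $\Theta(n^{3/2}\sqrt T)$.
\end{theorem}

\paragraph{Example \#3: Producing states.}
Allowing arbitrary tables in Theorem~\ref{thm:regret} is essential, however much running time is available.

\begin{corollary}\label{cor:proper}
There is a rational $\varepsilon_0>0$ such that neither of the following exists.
\begin{enumerate}
\item[(a)] A deterministic algorithm that announces $n$ density matrices with rational entries in every round, and whose fidelity tables guarantee $\mathcal R_{T(n)}\le\varepsilon_0T(n)$ against $\Fid(n)$ and entry co-objects, for a computable horizon $T(n)\ge1$.
\item[(b)] An algorithm that accepts every rational table within entrywise distance $\varepsilon_0/4$ of $\Fid(n)$ and rejects every one at distance more than $\varepsilon_0/2$.
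\end{enumerate}
\end{corollary}

We also obtain the optimal exponent in a Johnson--Lindenstrauss lemma for mixed states.

\begin{corollary}\label{cor:jl}
For $\varepsilon\in(0,1)$ and any states $\rho_1,\dots,\rho_n$, there are states $\sigma_1,\dots,\sigma_n$ of dimension $O(\varepsilon^{-2}\ln n)$ with
\begin{equation}
F(\rho_i,\rho_j)^2-\varepsilon\le F(\sigma_i,\sigma_j)\le F(\rho_i,\rho_j)+\varepsilon\qquad\text{for all }i,j.
\end{equation}
If the exponent $2$ is replaced by any $p\in[1,2)$, then for some constant $\varepsilon>0$ no computable function of $n$ bounds the dimension required.
\end{corollary}

\subsubsection{Limitations and future work}

Theorem~\ref{thm:main} determines the threshold only up to a factor between $2$ and $8$, and we do not know whether it is exactly $\alpha^2$.
Part (ii) needs $\beta'$ to be a sufficiently small constant, which we have not optimized.
Theorem~\ref{thm:mistakes} is exact only when $1/\alpha$ is an integer.
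Finally, our lower bounds use states of large dimension, as is appropriate when asking for dimension-free guarantees.

\subsection{Outline of the analysis}

Let $\Gram(n)$ be the set of real positive semidefinite $n\times n$ matrices with unit diagonal.
Our bounds that are linear in $n$, or in $\sqrt n$ for regret, come from the following instance of RFTL.

\begin{algorithm}[H]
\caption{RFTL for the entries of a Gram matrix}\label{alg}
\begin{algorithmic}[1]
\State Set $\eta\gets\frac12\sqrt{n/T}$.
\For{$t=1,\dots,T$}
\State Announce $G_t\gets\argmin_{G\in\Gram(n)}\bigl\{\eta\sum_{s<t}\ip{\nabla_s}{G}-\ln\det(I+G)\bigr\}$.
\State Receive a pair $\{i,j\}$ and a loss $\ell_t$, with subderivative $\ell_t'$.
\State Set $\nabla_t\gets\ell_t'((G_t)_{ij})\,(e_ie_j^*+e_je_i^*)/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

The square roots $\sqrt{\rho_i}$ are unit vectors in the Hilbert--Schmidt space, and their inner products lie between $F$ and $\sqrt F$.
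Section~\ref{sec:upper} learns these inner products and announces the resulting vectors as pure states.
This last step is where the square is lost.

For the lower bound, Section~\ref{sec:encode} turns a perfect strategy for a game into a family of states.
Section~\ref{sec:round} turns a hypothesis back into a strategy of the same dimension.
Section~\ref{sec:lower} concludes that a computable dimension bound would decide the halting problem.

The test is a variant of H{\aa}stad's \cite{Has01}, with many dependent queries as in \cite{ST00,Cha16} and the conflict graph of \cite{FGL96}.
Decoding long codes by measuring squared operator Fourier coefficients is known; see \cite{TV25}.
Masking outcomes by a shift resembles the rank-equalization step in \cite{CMN07}.
The unbiased encoding and the estimate of Proposition~\ref{prop:round} are what give the threshold.

\section{Preliminaries}

\subsection{Linear algebra notation}

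All spaces are finite-dimensional.
We write $\ip XY=\Tr(X^*Y)$, and $\norm\cdot_p$ for the Schatten $p$-norm.
A state is a positive semidefinite operator of trace one.
We often use that $\ip XY\ge0$ when $X,Y\ge0$.

\subsection{Fidelity and affinity}

The \emph{affinity} of two states is $\Aff(\rho,\sigma)=\ip{\sqrt\rho}{\sqrt\sigma}$.
The next comparison is standard; see, e.g., \cite{ANSV08}.

\begin{lemma}\label{lem:aff}
For all states, $F(\rho,\sigma)\le\Aff(\rho,\sigma)\le\sqrt{F(\rho,\sigma)}$.
\end{lemma}
\begin{proof}
The second inequality is $|\Tr X|\le\norm X_1$.
For the first, H\"older's inequality gives
$\norm{\sqrt\rho\sqrt\sigma}_1\le\norm{\rho^{1/4}}_4\norm{\rho^{1/4}\sigma^{1/4}}_2\norm{\sigma^{1/4}}_4=\sqrt{\Aff(\rho,\sigma)}$.
\end{proof}

Our hard instances consist of normalized projections, for which
\begin{equation}\label{eq:proj}
F\Bigl(\frac P{\Tr P},\frac Q{\Tr Q}\Bigr)=\frac{\norm{PQ}_1^2}{\Tr P\,\Tr Q}.
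\end{equation}

\subsection{Projection games}

A \emph{projection game} $\game$ has disjoint finite question sets $\mathsf X,\mathsf Y$, a rational distribution $\mu$ on $\mathsf X\times\mathsf Y$, and a finite nonempty answer set $\mathsf A_z$ for each question $z$.
For each $(x,y)$ in the support of $\mu$ there is a map $\pi_{xy}:\mathsf A_x\to\mathsf A_y$.
A strategy of dimension $d$ consists of a $d\times d$ matrix $u$ with $\norm u_2=1$, representing the shared pure state, and POVMs $\{M^x_a\}$ and $\{N^y_b\}$ on $\C^d$.
It wins with probability
\begin{equation}
\E_{(x,y)\sim\mu}\sum_{a\in\mathsf A_x}\Tr\bigl(u^*M^x_a\,u\,N^y_{\pi_{xy}(a)}\bigr).
\end{equation}
Let $\val_d(\game)$ be the maximum of this quantity, and let $\val(\game)=\sup_d\val_d(\game)$.

We call $\game$ \emph{satisfiable} if, for some finite $D$, there are projective measurements $\{P^z_a\}_{a\in\mathsf A_z}$ on $\C^D$ such that
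\begin{equation}\label{eq:sat}
P^y_b=\sum_{a:\,\pi_{xy}(a)=b}P^x_a\qquad\text{whenever }\mu(x,y)>0.
\end{equation}
We use the following standard consequence of \cite{JNV20,DSV15}.
Appendix~\ref{app:games} states the cited theorems and gives the derivation.

\begin{lemma}\label{lem:games}
For every rational $\lambda>0$, there is a computable map from Turing machines to projection games such that the game is satisfiable if the machine halts, and has $\val\le\lambda$ otherwise.
\end{lemma}

\section{Quantum applications}\label{sec:apps}

In this section we derive the learning bounds, using Theorem~\ref{thm:main} and Lemma~\ref{lem:logdet} from the later sections.

\subsection{Learning which pairs are close}

Weyl operators can realize any commutation graph.
Their eigenspaces turn that graph into a table of fidelities.

\begin{lemma}\label{lem:graph}
For every integer $m\ge2$ and every graph $H$ on $[n]$, there are $n$ states with fidelity $1/m$ on the edges of $H$ and $1/m^2$ on its non-edges.
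\end{lemma}
\begin{proof}
Let $X_i$ and $Z_i$ be the shift and clock operators on the $i$th factor of $(\C^m)^{\otimes n}$.
Define
\[
W_i=X_i\prod_{j<i,\ \{i,j\}\in H}Z_j,\qquad P_i=\frac1m\sum_{s=0}^{m-1}W_i^s.
\]
Since $W_i^m=I$, the operator $P_i$ projects onto the $1$-eigenspace of $W_i$.
For $i\ne j$, the product $W_i^sW_j^t$ shifts some factor, and is thus traceless, unless $s\equiv t\equiv0\pmod m$.
Hence $\Tr P_i=m^{n-1}$ and $\Tr(P_iP_j)=m^{n-2}$.

On a non-edge, $W_i$ and $W_j$ commute, so $\norm{P_iP_j}_1=m^{n-2}$.
On an edge they commute up to a primitive $m$th root of unity.
Then $P_iW_j^tP_i=0$ for $0<t<m$, so $P_iP_jP_i=P_i/m$ and $\norm{P_iP_j}_1=m^{n-1}/\sqrt m$.
Now apply \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
If $\beta<\alpha^2$, run the learner of Theorem~\ref{thm:main}(i) with $\sqrt{\alpha'}=\sqrt{\beta'}=(\alpha+\sqrt\beta)/2$.
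Predict ``close'' exactly when the hypothesis has fidelity above $\alpha'$.
Every mistake is an error of that learner, and $\Delta=(\alpha-\sqrt\beta)/2$.

If $\alpha=1/m$ and $\beta\ge1/m^2$, present each pair once and contradict every guess.
The resulting labels are consistent by Lemma~\ref{lem:graph}.
\end{proof}

\subsection{Learning a table of fidelities}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We begin with the upper bounds.
With entry co-objects, any constant table in $[0,1]^{n\times n}$ has regret at most $T$.
For pure states $F(\rho_i,\rho_j)=\ip{\rho_i}{\rho_j}$, and for commuting states $F(\rho_i,\rho_j)=\ip{\sqrt{\rho_i}\otimes\sqrt{\rho_i}}{\sqrt{\rho_j}\otimes\sqrt{\rho_j}}$.
Both kinds of table lie in $\Gram(n)$, so Lemma~\ref{lem:logdet} gives regret $4\sqrt{nT}$.

For $\Fid(n)$, use online gradient descent \cite{Zin03} on the symmetric matrices with entries in $[0,1]$.
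This set has Euclidean diameter $n$.
The gradients have Euclidean norm at most $1$ for entry co-objects, and at most $\sqrt n$ for the operator-norm ball.
The regrets are therefore $O(n\sqrt T)$ and $O(n^{3/2}\sqrt T)$.

For the lower bounds, suppose that $N$ co-objects take every pattern of values in $\{v_0,v_1\}^N$ on the class, where $v_0<v_1$.
Cycle through $N'=\min\{N,T\}$ of them, using losses $\ell_t(x)=\pm x$ with independent uniform signs.
The learner has expected loss zero, and each chosen co-object occurs at least $T/(2N')$ times.
A sum of $j$ uniform signs has expected absolute value at least $\sqrt{j/2}$.
Choosing the best pattern thus gives expected regret at least $(v_1-v_0)\sqrt{N'T}/4$.

For pure commuting states, take the vector $e_1$ for the first state and $e_1$ or $e_2$ for each other state.
This gives $N=n-1$ and $v_1-v_0=1$.
For mixed states, Lemma~\ref{lem:graph} with $m=2$ gives $N=\binom n2$ and $v_1-v_0=1/4$.

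For the operator-norm ball, let $n'$ be the largest power of two not exceeding $n$.
Take the symmetric Sylvester--Hadamard matrix of order $n'$, set its diagonal to zero, divide by $\sqrt{n'}+1$, and pad with zeros.
This co-object has operator norm at most one.
Apply Lemma~\ref{lem:graph} with $m=2$ to the graph of its positive entries and to the graph of its negative entries.
Its values on the two tables differ by $n'(\sqrt{n'}-1)/4$, so the case $N=1$ finishes the proof.
\end{proof}

\subsection{Learning with explicit states}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
Apply Theorem~\ref{thm:main}(ii) with $L=4$, $\alpha=1/5$ and $\alpha'=1/6$, and fix a positive rational $\varepsilon_0<\min\{\beta',1/30\}$.
We show that either algorithm would give a computable bound $d(n)$ on the dimension of fitting hypotheses.

(a) Consider each partial labelling of the pairs in $[n]$ as close or far.
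Assign the loss $\max\{\alpha-x,0\}$ to close pairs and $|x|$ to far pairs.
Run the algorithm for $T(n)$ rounds against the adversary that picks a labelled pair of largest current loss.
This adversary is computable, since fidelities of rational matrices are algebraic numbers.
Let $d(n)$ be the largest dimension announced in these finitely many runs.
If a labelling comes from actual states, their table has loss zero.
Some hypothesis in that run then has loss at most $\varepsilon_0$ on every labelled pair, and so fits them all.

(b) Take a finite rational grid that comes within $\varepsilon_0/4$ of every table in $[0,1]^{n\times n}$.
For each grid point, run the algorithm in parallel with an enumeration of rational states.
Stop when the algorithm rejects, or when we find states whose table is at distance less than $3\varepsilon_0/4$.
One of these must happen, by continuity of the fidelity.
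Let $d(n)$ be the largest dimension found.
Every table in $\Fid(n)$ is within $\varepsilon_0/4$ of a grid point that is not rejected.
It is therefore within $\varepsilon_0$ of a table realized in dimension $d(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jl}]
By \cite{JL84}, there are real unit vectors in dimension $O(\varepsilon^{-2}\ln n)$ whose inner products are within $\varepsilon/2$ of $\Aff(\rho_i,\rho_j)$.
As pure states, they have fidelities within $\varepsilon$ of $\Aff(\rho_i,\rho_j)^2$, and Lemma~\ref{lem:aff} gives the first claim.
For the second, choose $\alpha,\alpha'\in(0,1)$ with $8\alpha^2<\alpha'<\alpha^p$.
Apply Theorem~\ref{thm:main}(ii) and take $\varepsilon<\min\{\beta',\alpha^p-\alpha'\}$.
\end{proof}

\section{Pure hypotheses suffice below the square}\label{sec:upper}

We first analyze Algorithm~\ref{alg}, following the log-determinant method of \cite{Chr14}.

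\begin{lemma}\label{lem:logdet}
Algorithm~\ref{alg} has regret at most $4\sqrt{nT}$ against $\Gram(n)$.
\end{lemma}
\begin{proof}
Let $\Psi(G)=-\ln\det(I+G)$.
Hadamard's inequality gives $-n\ln2\le\Psi\le0$ on $\Gram(n)$.
The second derivative of $\Psi$ in a symmetric direction $H$ is $\norm J_2^2$, where $J=(I+G)^{-1/2}H(I+G)^{-1/2}$.
The vectors $(I+G)^{1/2}e_i$ have length $\sqrt2$, so $|H_{ij}|\le2\norm J_2$.
Thus $\Psi$ is $\frac14$-strongly convex for the largest-entry norm.

Let $h$ be the distance between $G_t$ and $G_{t+1}$ in this norm.
Adding their first-order optimality conditions gives
\[
\tfrac14h^2\le\ip{\nabla\Psi(G_t)-\nabla\Psi(G_{t+1})}{G_t-G_{t+1}}\le\eta\ip{\nabla_t}{G_t-G_{t+1}}\le\eta h.
\]
Hence $\ip{\nabla_t}{G_t-G_{t+1}}\le4\eta$.
By Lemma~\ref{lem:rftl}, the regret is at most $4\eta T+n/\eta=4\sqrt{nT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
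Run Algorithm~\ref{alg} with $T=\lfloor16n/\Delta^2\rfloor+1$, advancing it only on errors.
Announce unit vectors whose Gram matrix is the current $G$, so that their fidelities are $G_{ij}^2$.
Use the loss $\max\{\alpha-x,0\}$ after an error on a close pair, and $\max\{|x|-\sqrt\beta,0\}$ after an error on a far pair.

Each error costs at least $\Delta$.
The matrix $(\Aff(\rho_i,\rho_j))$ lies in $\Gram(n)$ and has loss zero by Lemma~\ref{lem:aff}.
If $T$ errors occurred, we would have $\Delta T\le4\sqrt{nT}$, contrary to the choice of $T$.
\end{proof}

\section{Encoding a game in fidelities}\label{sec:encode}

Fix a projection game $\game$, an integer $k\ge1$ and a noise rate $\kappa\in(0,1/2)$.
Put
\[
K=2^k,\qquad L=2K,\qquad\Gamma=\Ft\times\Ft^k.
\]
We write $\gamma\cdot r$ for the dot product on $\Gamma$, and $r_0$ for the first coordinate of $r\in\Gamma$.

\begin{definition}[Tests]
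A \emph{test} $\theta$ consists of a pair $(x,y)\sim\mu$ and the following functions, chosen independently given $(x,y)$:
\begin{itemize}
\item uniformly random functions $g:\mathsf A_x\to\Ft$ and $f_1,\dots,f_k:\mathsf A_y\to\Ft$;
\item for each $c\in\Ft^k$, a function $\nu_c:\mathsf A_x\to\Ft$ whose values are independently $1$ with probability $\kappa$.
\end{itemize}
Write $f^c=\sum_ic_if_i$.
The test associates a question $z_\gamma$ and a function $h_\gamma$ with each $\gamma\in\Gamma$:
\begin{equation}
(z_{(0,c)},h_{(0,c)})=(y,\ f^c),\qquad(z_{(1,c)},h_{(1,c)})=(x,\ g+f^c\circ\pi_{xy}+\nu_c).
\end{equation}
\end{definition}

\begin{definition}[Claims and conflicts]
A \emph{claim} of type $\gamma\in\Gamma$ is a triple $q=(\gamma,z,h)$, where $z$ is a question and $h:\mathsf A_z\to\Ft$.
Its \emph{negation} is $\neg q=(\gamma,z,h+1)$.
An \emph{outcome} is a pair $(\theta,r)$ of a test and an element $r\in\Gamma$.
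It makes the claims
\begin{equation}
q_\gamma(\theta,r)=(\gamma,\ z_\gamma,\ h_\gamma+\gamma\cdot r),\qquad\gamma\in\Gamma.
\end{equation}
Two outcomes \emph{conflict} if one makes a claim and the other makes its negation.
\end{definition}

In particular, $(\theta,r)$ and $(\theta,r')$ conflict whenever $r\ne r'$.
The intended meaning of $(\gamma,z,h)$ is that the answer $a$ to question $z$ and a key $s\in\Gamma$ satisfy $h(a)=\gamma\cdot s$.

\begin{proposition}\label{prop:encode}
Suppose $\game$ is satisfiable and $0<\alpha<1/L$.
There is a set $\Theta$ of tests with
\[
\Pr[\theta\in\Theta]\ge1-\frac{K\kappa}{1-\sqrt{\alpha L}},
\]
and there are states $\rho_{\theta,r}$ and $\tilde\rho_{\theta,r}$ on a common space, for $\theta\in\Theta$ and $r\in\Gamma$, such that:
\begin{enumerate}
\item[(a)] $F(\rho_{\theta,r},\rho_{\theta',r'})=F(\tilde\rho_{\theta,r},\tilde\rho_{\theta',r'})=0$ whenever the two outcomes conflict;
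\item[(b)] $F(\rho_{\theta,r},\tilde\rho_{\theta',r'})\ge\alpha$ for all $\theta,\theta'\in\Theta$ and $r,r'\in\Gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take measurements on $\C^D$ as in \eqref{eq:sat}.
Given a test, call $a\in\mathsf A_x$ \emph{quiet} if $\nu_c(a)=0$ for all $c$, and set
\[
\phi_\theta(a)=\bigl(g(a),f_1(\pi_{xy}(a)),\dots,f_k(\pi_{xy}(a))\bigr)\in\Gamma,\qquad
p_\theta=\frac1D\sum_{a\text{ quiet}}\Tr P^x_a.
\]
A union bound gives $\E(1-p_\theta)\le K\kappa$.
By Markov's inequality, $\Theta=\{\theta:p_\theta\ge\sqrt{\alpha L}\}$ has the required probability.

Let $\{e_s\}$ be the standard basis of $\C^\Gamma$, and let $\tilde e_s=L^{-1/2}\sum_{s'}(-1)^{s\cdot s'}e_{s'}$.
On $\C^D\otimes\C^D\otimes\C^\Gamma$, define the projections
\begin{align}
R_{\theta,r}&=\sum_{a\text{ quiet}}P^x_a\otimes I\otimes e_{r+\phi_\theta(a)}e_{r+\phi_\theta(a)}^*,\\
\tilde R_{\theta,r}&=\sum_{a\text{ quiet}}I\otimes P^x_a\otimes\tilde e_{r+\phi_\theta(a)}\tilde e_{r+\phi_\theta(a)}^*.
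\end{align}
Both have trace $D^2p_\theta$.
Let $\rho_{\theta,r}$ and $\tilde\rho_{\theta,r}$ be their normalizations.

For (a), associate with a claim $q=(\gamma,z,h)$ the projection
\[
Q_q=\sum_{a,s:\ h(a)=\gamma\cdot s}P^z_a\otimes I\otimes e_se_s^*.
\]
Then $Q_qQ_{\neg q}=0$.
For quiet $a$, we have $h_\gamma(a)=\gamma\cdot\phi_\theta(a)$ if $\gamma=(1,c)$, and $h_\gamma(\pi_{xy}(a))=\gamma\cdot\phi_\theta(a)$ if $\gamma=(0,c)$.
Using \eqref{eq:sat} in the second case, we get $R_{\theta,r}\le Q_{q_\gamma(\theta,r)}$ for every $\gamma$.
Conflicting outcomes therefore have orthogonal projections.
The argument for $\tilde R$ is the same, with the second tensor factor and the basis $\{\tilde e_s\}$.

For (b), the product $R_{\theta,r}\tilde R_{\theta',r'}$ is a direct sum over quiet $a$ and $a'$.
Each summand is $P^x_a\otimes P^{x'}_{a'}$ tensored with a rank-one operator of norm $L^{-1/2}$.
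The product thus has trace norm $D^2p_\theta p_{\theta'}/\sqrt L$.
By \eqref{eq:proj}, the fidelity is $p_\theta p_{\theta'}/L\ge\alpha$.
\end{proof}

\section{Rounding states to a strategy}\label{sec:round}

We keep the notation of Section~\ref{sec:encode}.
Two lemmas prepare the main estimate.
The first separates a pair of almost orthogonal positive operators.

\begin{lemma}\label{lem:separate}
For $Y,Y'\ge0$, there are projections $\Pi,\Pi'$ with $\Pi+\Pi'=I$ and
\[
\norm{\Pi'Y\Pi'+\Pi Y'\Pi}_2^2\le\ip Y{Y'}.
\]
\end{lemma}
\begin{proof}
Write $Y-Y'=H_+-H_-$ with $H_\pm\ge0$ and $H_+H_-=0$.
Let $\Pi$ project onto the range of $H_+$, and put $Z=Y-H_+=Y'-H_-$.
The operator to be bounded equals $\Pi'Z\Pi'+\Pi Z\Pi$, so its norm is at most $\norm Z_2$.
Finally,
\[
\norm Z_2^2=\ip{Y-H_+}{Y'-H_-}=\ip Y{Y'}-\ip Y{H_-}-\ip{H_+}{Y'}\le\ip Y{Y'}.\qedhere
\]
\end{proof}

The second lemma is the operator form of H{\aa}stad's decoding \cite{Has01,TV25}.
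We include the proof of the version we need.

\begin{lemma}\label{lem:decode}
Let $u$ be a $d\times d$ matrix with $\norm u_2=1$.
For all $h:\mathsf A_x\to\Ft$ and $f:\mathsf A_y\to\Ft$, let $M_x(h)$ and $N_y(f)$ be Hermitian unitaries on $\C^d$ with $M_x(h+1)=-M_x(h)$ and $N_y(f+1)=-N_y(f)$.
Define
\[
m(x,y,g)=\E_{f,\nu}\bigl[M_x(g+f\circ\pi_{xy}+\nu)\,u\,N_y(f)\bigr],
\]
where $f$ is uniform and $\nu$ is independent noise of rate $\kappa$.
Then, for $(x,y)\sim\mu$ and uniform $g$,
\[
\E\norm{m(x,y,g)}_2^2\le\frac{\val_d(\game)}{4\kappa}.
\]
\end{lemma}
\begin{proof}
For a set $U$ of answers, let $\chi_U(h)=(-1)^{\sum_{a\in U}h(a)}$.
Expand $M_x=\sum_U\hat M_x(U)\chi_U$ and $N_y=\sum_V\hat N_y(V)\chi_V$.
The coefficients are Hermitian, and they vanish at the empty set by the sign condition.
By Parseval's identity, $\{\hat M_x(U)^2\}_U$ and $\{\hat N_y(V)^2\}_V$ are POVMs.

Given $(x,y)$, let $U'$ be the set of answers $b\in\mathsf A_y$ with an odd number of preimages in $U$.
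We have $\chi_U(f\circ\pi_{xy})=\chi_{U'}(f)$ and $\E\chi_U(\nu)=(1-2\kappa)^{|U|}$.
Hence $m=\sum_U\chi_U(g)(1-2\kappa)^{|U|}\hat M_x(U)\,u\,\hat N_y(U')$, and
\begin{equation}\label{eq:parseval}
\E_g\norm m_2^2=\sum_U(1-2\kappa)^{2|U|}\,\norm{\hat M_x(U)\,u\,\hat N_y(U')}_2^2.
\end{equation}

Let the players share $u$, measure these POVMs, and each return a uniform element of the set obtained.
They obtain $(U,U')$ with probability $\norm{\hat M_x(U)u\hat N_y(U')}_2^2$.
Every element of $U'$ has a preimage in $U$, so they then win with probability at least $1/|U|$.
Since $1/|U|\ge4\kappa e^{-4\kappa|U|}\ge4\kappa(1-2\kappa)^{2|U|}$, comparison with \eqref{eq:parseval} proves the lemma.
\end{proof}

We can now bound the average of any family that approximately respects conflicts.

\begin{proposition}\label{prop:round}
Let $\delta\in(0,1]$ and let $\Theta$ be a set of tests.
Let $\sigma_{\theta,r}$, for $\theta\in\Theta$ and $r\in\Gamma$, be states on $\C^d$ whose fidelity is at most $\delta^8/L^2$ on conflicting outcomes.
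Put $X_{\theta,r}=\sqrt{\sigma_{\theta,r}/L}$ for $\theta\in\Theta$, and $X_{\theta,r}=0$ otherwise.
Then $\xi=\E_\theta\sum_rX_{\theta,r}$ satisfies
\begin{equation}\label{eq:round}
\norm\xi_2\le10\delta+\left(\frac1K+\sqrt{\frac{\val_d(\game)}{4\kappa}}\right)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
We have $\norm{X_{\theta,r}}_2^2\le1/L$.
By Lemma~\ref{lem:aff}, conflicting outcomes satisfy
\begin{equation}\label{eq:conflict}
0\le\ip{X_{\theta,r}}{X_{\theta',r'}}\le\delta^4/L^2.
\end{equation}
Distinct outcomes of one test conflict, so for any choice of signs,
\begin{equation}\label{eq:signs}
\Bigl\lVert\sum_r\pm X_{\theta,r}\Bigr\rVert_2^2\le1+\delta^4.
\end{equation}
In particular $\norm\xi_2\le\sqrt2$.
We may assume $\xi\ne0$, and we set $u=\xi/\norm\xi_2\ge0$.

\medskip\noindent\emph{Step 1: one observable for each claim.}
For a claim $q$ of type $\gamma$, let $\mathcal T_q$ be the event that $q_\gamma(\theta,0)\in\{q,\neg q\}$.
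Thus $\mathcal T_q=\mathcal T_{\neg q}$, and for fixed $\gamma$ these events partition the tests.
Define
\[
Y_q=\E_\theta\Bigl[\ \sum_{r:\,q_\gamma(\theta,r)=q}X_{\theta,r}\ \Big|\ \mathcal T_q\Bigr],
\]
with $Y_q=0$ if $\mathcal T_q$ has probability zero.
Every outcome contributing to $Y_q$ conflicts with every outcome contributing to $Y_{\neg q}$.
By \eqref{eq:conflict}, $\ip{Y_q}{Y_{\neg q}}\le\delta^4$.
Apply Lemma~\ref{lem:separate} once for each pair $\{q,\neg q\}$.
It gives complementary projections with
\begin{equation}\label{eq:sep}
\norm{\Pi_{\neg q}Y_q\Pi_{\neg q}+\Pi_qY_{\neg q}\Pi_q}_2\le\delta^2.
\end{equation}
The operators $O_q=\Pi_q-\Pi_{\neg q}$ are Hermitian unitaries, and $O_{\neg q}=-O_q$.

\medskip\noindent\emph{Step 2: two observables can be applied at once.}
For matrix-valued functions $S,S'$ of an outcome, define
\[
[S,S']=\E_\theta\sum_r\Tr\bigl(X_{\theta,r}\,S(\theta,r)\,u\,S'(\theta,r)^*\bigr).
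\]
This sesquilinear form is positive semidefinite because $X_{\theta,r}\ge0$ and $u\ge0$.
Moreover, $[I,I]=\Tr(\xi u)=\norm\xi_2$.

Let $S_\gamma(\theta,r)=O_{q_\gamma(\theta,r)}$, so that $I-S_\gamma(\theta,r)=2\Pi_{\neg q_\gamma(\theta,r)}$.
Conditioned on $\mathcal T_q$, for $q$ of type $\gamma$, the expectation defining $[I-S_\gamma,I-S_\gamma]$ equals
\[
4\,\ip u{\Pi_{\neg q}Y_q\Pi_{\neg q}+\Pi_qY_{\neg q}\Pi_q}.
\]
By \eqref{eq:sep}, it follows that $[I-S_\gamma,I-S_\gamma]\le4\delta^2$.
Expanding around $I$ and using the Cauchy--Schwarz inequality for the form, we obtain for all $\gamma,\gamma'$
\begin{equation}\label{eq:two}
\operatorname{Re}[S_\gamma,S_{\gamma'}]\ge\norm\xi_2-4\delta\norm\xi_2^{1/2}-4\delta^2\ge\norm\xi_2-9\delta.
\end{equation}

\medskip\noindent\emph{Step 3: $K$ unit vectors correlate with a common vector.}
For $c\in\Ft^k$, put
\[
v_c(\theta)=O_{q_{(1,c)}(\theta,0)}\;u\;O_{q_{(0,c)}(\theta,0)},\qquad
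\bar v=\frac1K\sum_cv_c,\qquad
\zeta_\theta=\sum_r(-1)^{r_0}X_{\theta,r}.
\]
Each $v_c$ has norm one.
We have $S_\gamma(\theta,r)=(-1)^{\gamma\cdot r}O_{q_\gamma(\theta,0)}$, and $(1,c)\cdot r+(0,c)\cdot r=r_0$ for every $c$.
Therefore $[S_{(1,c)},S_{(0,c)}]=\E_\theta\Tr(\zeta_\theta v_c(\theta))$.
Averaging \eqref{eq:two} over $c$ and using \eqref{eq:signs} gives
\begin{equation}\label{eq:avg}
\norm\xi_2-9\delta\le\sqrt{1+\delta^4}\,\bigl(\E\norm{\bar v}_2^2\bigr)^{1/2}\le\bigl(\E\norm{\bar v}_2^2\bigr)^{1/2}+\delta,
\end{equation}
where the last step uses $\norm{\bar v}_2\le1$.

\medskip\noindent\emph{Step 4: the second moment.}
Given $(x,y,g)$, the matrix $v_c$ depends only on $(f^c,\nu_c)$.
Distinct nonzero vectors over $\Ft$ are linearly independent, and $f^0$ is the zero function.
Hence the $v_c$ are pairwise independent given $(x,y,g)$.
With $m_c=\E[v_c\mid x,y,g]$, this yields
\begin{equation}\label{eq:moment}
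\E\norm{\bar v}_2^2=\frac1K+\frac1{K^2}\sum_{c\ne c'}\E\ip{m_c}{m_{c'}}\le\frac1K+\max_{c\ne0}\E\norm{m_c}_2.
\end{equation}
The inequality holds because every pair $c\ne c'$ contains a nonzero index, and every $m_c$ has norm at most one.

For a fixed $c\ne0$, the function $f^c$ is uniform.
Lemma~\ref{lem:decode} applies to $M_x(h)=O_{((1,c),x,h)}$ and $N_y(f)=O_{((0,c),y,f)}$, and gives $\E\norm{m_c}_2\le\sqrt{\val_d(\game)/(4\kappa)}$.
Together with \eqref{eq:avg} and \eqref{eq:moment}, this proves \eqref{eq:round}.
\end{proof}

\section{Uncomputable dimension above the square}\label{sec:lower}

It remains to combine the encoding with the rounding.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $L=2K$ with $K=2^k$.
The assumption $\alpha'>2/L^2$ says that $L\alpha'>1/K$.
Choose $\kappa\in(0,1/2)$ so small that $w=1-K\kappa/(1-\sqrt{\alpha L})$ satisfies $w\sqrt{L\alpha'}>1/\sqrt K$.
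Then choose $\delta\in(0,1]$ and a rational $\lambda>0$ such that
\begin{equation}\label{eq:params}
w\sqrt{L\alpha'}>10\delta+\left(\frac1K+\sqrt{\frac\lambda{4\kappa}}\right)^{1/2},
\end{equation}
and set $\beta'=\delta^8/L^2$.
These constants depend only on $L$, $\alpha$ and $\alpha'$.

Suppose there is a computable function $d$ such that every family of $n$ states has a fitting hypothesis of dimension at most $d(n)$.
Given a Turing machine, compute the game $\game$ of Lemma~\ref{lem:games} with parameter $\lambda$.
Let $n$ be $2L$ times the number of possible tests for $\game$, which is also computable.
We claim that the machine halts if and only if $\val_{d(n)}(\game)>\lambda$.

If the machine does not halt, then $\val_{d(n)}(\game)\le\val(\game)\le\lambda$.

If it halts, take the states of Proposition~\ref{prop:encode}, padded with arbitrary states to a family of size $n$.
Let $\sigma_{\theta,r}$ and $\tilde\sigma_{\theta,r}$ be the corresponding states of a fitting hypothesis on $\C^{d(n)}$.
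Conflicting outcomes within either half are far, so both halves satisfy the assumption of Proposition~\ref{prop:round}.
Denote their averages by $\xi$ and $\tilde\xi$.
Every pair across the two halves is close.
For independent tests $\theta,\theta'$, Lemma~\ref{lem:aff} therefore gives
\[
\ip\xi{\tilde\xi}=\frac1L\,\E_{\theta,\theta'}\Bigl[\mathbf 1_{\theta,\theta'\in\Theta}\sum_{r,r'}\Aff(\sigma_{\theta,r},\tilde\sigma_{\theta',r'})\Bigr]\ge w^2L\alpha'.
\]
One of $\xi,\tilde\xi$ thus has norm at least $w\sqrt{L\alpha'}$.
Comparing \eqref{eq:round} with \eqref{eq:params} shows that $\val_{d(n)}(\game)>\lambda$, as claimed.

The statement $\val_{d(n)}(\game)>\lambda$ asserts that a finite system of polynomial inequalities with rational coefficients has a real solution.
This is decidable by Tarski's theorem.
We could therefore decide the halting problem, so no such $d$ exists.
\end{proof}

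\appendix
\section{Proof of Lemma~\ref{lem:games}}\label{app:games}

We rely on the following two theorems.
\begin{itemize}
\item \cite{JNV20}: From a Turing machine one can compute a two-player game $\game_0$ with these properties.
If the machine does not halt, the entangled value is at most $1/2$.
If it halts, there is a perfect projective, consistent and commuting strategy in finite dimension.
In particular, there are projective measurements $\{P^y_b\}$ such that, for every question pair $(y_1,y_2)$ that is asked, $P^{y_1}_{b_1}$ and $P^{y_2}_{b_2}$ commute, and their product is zero when $(b_1,b_2)$ is rejected.
\item \cite{DSV15}: There are universal constants $c,C>0$ such that the $t$-fold parallel repetition of any projection game $\game$ has entangled value at most $(1-C(1-\val(\game))^c)^{t/2}$.
\end{itemize}
The step between them is the usual oracularization.

\begin{proof}[Proof of Lemma~\ref{lem:games}]
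We may assume that every question pair asked in $\game_0$ has an accepted pair of answers.
Otherwise the machine does not halt, and we replace $\game_0$ by the game in which each player must guess the other's uniform input bit.

Define a projection game $\game_1$ as follows.
The first player receives a question pair $x=(y_1,y_2)$ of $\game_0$ and returns an accepted pair $(b_1,b_2)$.
The second receives $(i,y_i)$ for a uniform $i\in\{1,2\}$ and must return $b_i$.
If the machine halts, the products $P^{y_1}_{b_1}P^{y_2}_{b_2}$ show that $\game_1$ is satisfiable.

Suppose a strategy wins $\game_1$ with probability $1-\varepsilon$.
After a dilation, its measurements are projective.
Let $M^{x,i}$ be the first player's marginal measurement for $b_i$, and let $N^i$ be the second player's measurement on $(i,y_i)$.
The losing probability given $i$ is at most $2\varepsilon$, so
\begin{equation}\label{eq:orac}
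\E\sum_b\norm{M^{x,i}_bu-uN^i_b}_2^2\le4\varepsilon\qquad(i=1,2).
\end{equation}

To play $\game_0$, the first player samples a fresh question pair $x'$ conditioned on $y_1$ and measures $M^{x',1}$.
The second player measures $N^2$.
Consider the four families, indexed by $(b_1,b_2)$,
\[
M^{x',1}_{b_1}uN^2_{b_2},\qquad uN^1_{b_1}N^2_{b_2},\qquad M^{x,1}_{b_1}uN^2_{b_2},\qquad M^{x,1}_{b_1}M^{x,2}_{b_2}u.
\]
By \eqref{eq:orac}, consecutive families differ by at most $2\sqrt\varepsilon$ in the norm $(\E\sum_{b_1,b_2}\norm\cdot_2^2)^{1/2}$.
The last family vanishes on rejected pairs, so this strategy loses $\game_0$ with probability at most $36\varepsilon$.
Hence $\val(\game_1)\le71/72$ if the machine does not halt.

By \cite{DSV15}, a number of parallel repetitions depending only on $\lambda$ lowers this value to at most $\lambda$.
Repetition preserves satisfiability, by taking tensor products of the measurements.
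\end{proof}

\end{document}
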